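# The Calogero-Sutherland Ground State at Arbitrary Coupling: A Current-Density Mapping to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taniguchi, Shastry and Altshuler found that, in the ground state of the Calogero-Sutherland model, the equal-time current correlator at distinct points is an explicit multiple of the density correlator. We show that this is the first member of a complete family. For every coupling $\lambda>0$, any ground-state correlator of $n$ conserved densities and their time derivatives, at distinct points, is a linear differential operator applied to the static $n$-point density correlator. One expression for the operator serves for all couplings and particle numbers. It follows that all multi-time correlators of density and current, smeared with band-limited functions, have a thermodynamic limit. The limit is an everywhere convergent series that is linear in the static correlators. For *irrational* $\lambda$ the static hierarchy closes as well: the Taylor coefficients of all resolvent correlators follow linearly from the two-point one.

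&nbsp;

The energy levels of a chaotic quantum system have two kinds of universal statistics. Static correlations describe the spectrum of one Hamiltonian, and parametric correlations describe its motion under a perturbation. For the three classes $\beta=1,2,4$ of random matrix theory (RMT), Dyson obtained the static correlators of every order [1]. Much less is known about the parametric ones. Both kinds are ground-state correlators of the Calogero-Sutherland model (CSM) at coupling $\lambda=\beta/2$, with the squared parameter playing the role of imaginary time [2,3].

The CSM describes $N$ particles on a ring of length $L$. In units $\hbar=2m=1$, its Hamiltonian and ground state are

$$
H=-\sum_i\partial_i^2+\sum_{i<j}\frac{2\lambda(\lambda-1)\phi^2}{\sin^2\phi(x_i-x_j)}-E_0,\qquad \psi_0=\prod_{i<j}|\sin\phi(x_i-x_j)|^\lambda . \tag{1}
$$

Here $\lambda>0$, $\phi=\pi/L$ and $H\psi_0=0$. The thermodynamic limit is $N\to\infty$ at fixed $k_F=\phi N$. We write states as $\psi_0F$ with $F$ smooth and symmetric, and let all operators act on $F$. The average $\langle\cdots\rangle$ has the normalized weight $\psi_0^2$, and $\langle X\rangle=\langle X1\rangle$ for an operator $X$.

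The dynamical two-point function was evaluated for rational $\lambda$ by Ha and by Lesage, Pasquier and Serban [4]. Recently the static correlators were given probabilistic representations for all $\lambda$, by Qu and Valkó for two points and by Assiotis and Najnudel for any number [5]. The infinite hierarchy of loop equations is now known to determine the static correlators uniquely [6]. That result uses the whole hierarchy and does not close it at a finite order. To our knowledge, no formula has been available for the higher multi-time correlators at general coupling in the thermodynamic limit.

Taniguchi, Shastry and Altshuler [7] were led by RMT to an unexpected relation between the current $j$ and the density $\rho$. With $g(r)=\langle\rho(r)\rho(0)\rangle$, it reads in the thermodynamic limit

$$
\langle j(r)j(0)\rangle=-\frac{2\lambda}{r^2}\,g(r),\qquad r\ne0. \tag{2}
$$

They proved it for all $\lambda$ and extended it to equal-time products of currents. Equation (2) expresses the second frequency moment of the dynamical structure factor through $g$. The first and third moments obey sum rules for any pair potential [8]. Beyond these, direct evaluation brings in correlations of more and more particles, and one would expect the mapping to stop.

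We show that it never stops. The next member, again for $r\neq0$ in the thermodynamic limit, is

$$
\langle \partial_tj(r)\,\partial_tj(0)\rangle=-\frac{12\lambda}{r^4}\left[\lambda g''-\frac{20\lambda}{r}g'+\frac{38\lambda+60(1-\lambda)^2}{r^2}g-4\lambda^2k_F^2\,g\right]. \tag{3}
$$

To state the general result, let $\sigma_{ij}$ exchange $x_i$ and $x_j$, and introduce the Dunkl operators [9]

$$
D_i=\partial_i+\lambda\sum_{j\ne i}\chi(x_i-x_j)(1-\sigma_{ij}),\qquad \chi(x)=\phi\cot\phi x . \tag{4}
$$

The integrals of motion and their local densities are

$$
I_k=\sum_i(-\mathrm iD_i)^k\quad(k\ge1),\qquad q_{kl}(r)=\sum_i(-\mathrm iD_i)^k\,\delta(x_i-r)\,(-\mathrm iD_i)^l\quad(k,l\ge0). \tag{5}
$$

In particular $H=I_2$, $\rho=q_{00}$ and $j=q_{10}+q_{01}$. An *$n$-point word* $X(r_1,\dots,r_n)$ is a product, in any order, of one density $q_{kl}$ at each $r_a$ and any number of integrals $I_k$. Since $\partial_t=\mathrm i[H,\cdot\,]$, products of time derivatives of densities are linear combinations of words.

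For nonreal $\zeta_a$, let $X(\zeta)$ be the word with each $\delta(x_i-r_a)$ replaced by $\chi(x_i-\zeta_a)$. The density then becomes the resolvent $s(\zeta)=\sum_i\chi(x_i-\zeta)$. For $B\subset\{1,\dots,n\}$ put $W_B=\langle\prod_{a\in B}s(\zeta_a)\rangle$. This is the Cauchy transform of the static $|B|$-point density correlator. Let $R$ be the ring of complex polynomials in $\lambda$, $\lambda^{-1}$, $\phi$, $k_F$ and the functions $c_{ab}=\chi(\zeta_a-\zeta_b)$, $a\neq b$.

**Theorem 1.** *For every $n$-point word $X$ there are linear differential operators $\mathcal D_B$ in $\zeta_1,\dots,\zeta_n$, with coefficients in $R$ and depending only on the word, such that*

$$
\langle X(\zeta_1,\dots,\zeta_n)\rangle=\sum_{B\subset\{1,\dots,n\}}\mathcal D_BW_B \tag{6}
$$

*for all $\lambda>0$, all $N$ and $L$, and all nonreal $\zeta_a$ distinct modulo $L$. As distributions on the set of distinct points of the ring,*

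$$
\langle X(r_1,\dots,r_n)\rangle=\mathcal D_{\{1,\dots,n\}}\,\langle\rho(r_1)\cdots\rho(r_n)\rangle . \tag{7}
$$

Equation (6) also contains all the contact terms. The order of the operators does not grow with $N$, and their thermodynamic limit is obtained by setting $\phi=0$ and $c_{ab}=1/(\zeta_a-\zeta_b)$. This allows us to sum the time evolution. For an operator $O(r)$, periodic in $r$, write $O(f,t)=e^{\mathrm iHt}\int_{\mathbb R}f(r)O(r)\,dr\;e^{-\mathrm iHt}$.

**Theorem 2.** *Fix $\lambda>0$ and $k_F>0$. Let each $O_a$ be $\rho$ or $j$, and let each $f_a$ have a smooth, compactly supported Fourier transform. In the thermodynamic limit the $W_B$ converge, and, locally uniformly in $(t_1,\dots,t_n)\in\mathbb C^n$,*

$$
\langle O_1(f_1,t_1)\cdots O_n(f_n,t_n)\rangle\longrightarrow\sum_{m_1,\dots,m_n\ge0}\ \prod_a\left[\frac{t_a^{m_a}}{m_a!}\oint\frac{d\zeta_a}{2\pi \mathrm i}f_a(\zeta_a)\right]\sum_B\mathcal D_B^{\mathbf m}W_B . \tag{8}
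$$

*Here $\mathcal D_B^{\mathbf m}$ are the operators of Theorem 1 for $\partial_t^{m_1}O_1\cdots\partial_t^{m_n}O_n$, taken at $\phi=0$, and $\oint d\zeta_a$ means $\int_{\mathbb R+2\mathrm ia}-\int_{\mathbb R-2\mathrm ia}$. The series converges absolutely for all complex times.*

*Moreover, in this limit the $m$th frequency moment of the dynamical structure factor is expressed through the static structure factor $S$ by*

$$
M_m(k)=U_m(k)+V_m(k)S(k)+\int_0^kK_m(k,k')S(k')\,dk' . \tag{9}
$$

*This is an identity of measures on $k>0$. The functions $U_m,V_m,K_m$ are polynomials in their arguments and in $\lambda^{\pm1}$ and $k_F$.*

At ordered imaginary times, Eq. (8) gives the multi-time density correlators of Dyson's stationary Brownian motion. For $\beta=1,2,4$ it therefore reduces these parametric correlators, at every order, to Dyson's static formulas. At irrational coupling one can go further.

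**Theorem 3.** *Let $\lambda>0$ be irrational and $\operatorname{Im}\zeta_1>0>\operatorname{Im}\zeta_2$. For every polynomial $F$ in $s(\zeta_1)$, $s(\zeta_2)$ and their derivatives,*

$$
\langle F\rangle=\mathcal D\,\langle s(\zeta_1)s(\zeta_2)\rangle+e . \tag{10}
$$

*Here $\mathcal D$ is a linear differential operator. Its coefficients and $e$ are polynomials in $\phi$, $k_F$ and $c_{12}$ that depend only on $F$ and $\lambda$. The identity holds for all $N$ and $L$ and in the thermodynamic limit.*

The averages in Eq. (10) include all Taylor coefficients of every $W_B$ about the point where its upper arguments equal $\zeta_1$ and its lower arguments equal $\zeta_2$. These determine $W_B$ by analyticity. Thus at irrational coupling the hierarchy closes, exactly and linearly, on the pair correlator.

The proofs use the free-field Virasoro form of the loop equations [10,11], the conformal Ward identities [12], and the action of Dunkl operators on power sums [13]. The difficulty is that expressing a general observable through Virasoro generators introduces denominators, which vanish at rational $\lambda$. Lemma 2 below shows that the observables produced by the dynamics never need them. It was suggested by the polynomial basis of Alba, Fateev, Litvinov and Tarnopolskiy [14], but uses none of their results.

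&nbsp;

To prove Theorem 1, we start from integration by parts. If smooth functions $\Phi_1,\dots,\Phi_N$ satisfy $\sigma_{ij}\Phi_i=\Phi_j$, then

$$
\sum_iD_i\Phi_i=\psi_0^{-2}\sum_i\partial_i(\psi_0^2\Phi_i),\qquad\text{so that}\qquad\Big\langle\sum_iD_i\Phi_i\Big\rangle=0 . \tag{11}
$$

There are no boundary terms, because $\psi_0^2$ is periodic and absolutely continuous in each variable.

We next describe the observables algebraically. Put $\epsilon=2\mathrm i\phi$, $z=e^{\epsilon x}$ and

$$
u_a=\frac{e^{\epsilon(x-\zeta_a)}-1}{\epsilon},\qquad y_a=\frac1{u_a}=\chi(x-\zeta_a)-\frac\epsilon2 . \tag{12}
$$

Each $u_a$ is an affine function of $z$, and

$$
\partial_x=(1+\epsilon u_a)\frac{d}{du_a},\qquad y_b=\frac{c_{ab}-\epsilon/2}{1+(c_{ab}+\epsilon/2)u_a}\quad(b\ne a).
$$

Hence all expansions in $u_a$, and all partial fractions of products of the $y_b$, have coefficients in $R$. We treat $\lambda,\phi,k_F,\zeta_a$ as independent variables. The ring $R$ is closed under $\partial/\partial\zeta_a$. It does not contain $N$, but it does contain $\epsilon N=2\mathrm ik_F$.

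Let $\mathcal F$ be the polynomial ring over $R$ in indeterminates $p_{ak}$, with $1\le a\le n$ and $k\ge1$. In averages we substitute $p_{ak}=\sum_iy_a(x_i)^k$, so that $s(\zeta_a)=p_{a1}+\mathrm ik_F$. Write $\partial_{ak}=\partial/\partial p_{ak}$. By a *constant operator* we mean a differential operator in the $p_{ak}$ with coefficients in $R$. It may have infinitely many terms, since only finitely many act on a given polynomial.

A *vector* is a finite sum $\Phi(x)=\Phi_\infty+\sum_{a,k}\Phi_{ak}\,y_a^k$ with coefficients in $\mathcal F$. It stands for the functions $\Phi_i=\Phi(x_i)$. At the point $a$ we expand in $u=u_a$. A prime denotes $d/du$, $[\cdots]_-$ denotes the polar part, and $\operatorname{Res}$ denotes the coefficient of $u^{-1}$. Then

$$
\operatorname{tr}\Phi\equiv\sum_i\Phi_i=N\Phi_\infty+\sum_a\operatorname{Res}G_a\Phi,\qquad G_a=\sum_{k\ge1}p_{ak}u_a^{k-1}. \tag{13}
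$$

The functions $D_i\Phi_i$ again form a vector:

$$
D\Phi=(1-\lambda)\partial_x\Phi+\sum_{b,k}(\partial_xy_b^k)\,\partial_{bk}\Phi-\lambda\sum_b(1+\epsilon u_b)[G_b\Phi]_--\frac{\lambda\epsilon}{2}\,(N\Phi-\operatorname{tr}\Phi). \tag{14}
$$

To see this, add and subtract the term $j=i$ in Eq. (4), whose limiting value is $\lambda\partial_x\Phi$. Then use

$$
\chi(x-x_j)=\frac{1+\epsilon u_b(x)}{u_b(x)-u_b(x_j)}-\frac\epsilon2,\qquad\sum_j\frac{y_b(x)^k-y_b(x_j)^k}{u_b(x)-u_b(x_j)}=-[G_by_b^k]_- .
$$

The constant term of Eq. (14) is

$$
(D\Phi)_\infty=-\frac{\lambda\epsilon}{2}\sum_b\operatorname{Res}G_b\Phi . \tag{15}
$$

Now set $\kappa=(1-\lambda)\epsilon+2\mathrm i\lambda k_F$, and define at each point the operator-valued series

$$
\begin{aligned}
A_a&=\frac1{2\lambda}\Big[\frac{\kappa}{1+\epsilon u}-\sum_{b,k}(y_b^k)'\,\partial_{bk}\Big],\qquad T^0_a=\lambda A_a^2+(1-\lambda)A_a',\\
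T_a&=T_a^0+\lambda G_a^2+2\lambda G_aA_a+(1-\lambda)G_a'\equiv\sum_{m\in\mathbb Z}L_{a,m}\,u^{-m-2}.
\end{aligned} \tag{16}
$$

The coefficients of $A_a$ and $T^0_a$ are constant operators. Write $J_a=G_a+A_a=\sum_m\alpha_{a,m}u^{-m-1}$. Then $\alpha_{a,0}=0$, and for $k\ge1$ we have $\alpha_{a,k}=k\partial_{ak}/2\lambda$. The mode $\alpha_{a,-k}$ is $p_{ak}$ plus a constant operator that differentiates only at the other points. These modes satisfy

$$
[\alpha_{a,k},\alpha_{b,l}]=\frac{k}{2\lambda}\,\delta_{ab}\,\delta_{k+l,0}.
$$

Only the case $a\ne b$ with $k,l<0$ needs comment. It follows because $[A_a\,du_a,G_b\,d\tilde u_b]=dz\,d\tilde z/2\lambda(z-\tilde z)^2$ is symmetric in the two points.

We have $T_a=\lambda:\!J_a^2\!:+(1-\lambda)J_a'$. By the standard free-field construction [12], the $L_{a,m}$ therefore form $n$ commuting Virasoro algebras:

$$
[L_{a,m},L_{a,l}]=(m-l)L_{a,m+l}+\frac{c}{12}(m^3-m)\delta_{m+l,0},\qquad c=1-\frac{6(1-\lambda)^2}{\lambda}.
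$$

The Dunkl operator is linked to these algebras by one identity. For every polynomial $v$ in $u=u_a$,

$$
\operatorname{Res}\,vG_aD\Phi=-\operatorname{Res}\,(1+\epsilon u)\,v\,(T_a-T^0_a)\Phi+\operatorname{Res}\,[\mathrm i\lambda k_Fv-(1-\lambda)\partial_xv]\,G_a\Phi . \tag{17}
$$

Indeed, up to terms regular at $u=0$, Eq. (14) reads

$$
D\Phi=(1+\epsilon u)\big[(1-\lambda)\Phi'-2\lambda A_a\Phi-\lambda G_a\Phi\big]+(\kappa-\mathrm i\lambda k_F)\Phi .
$$

Multiplying by $vG_a$ and integrating the first term by parts gives Eq. (17). All residues here are finite sums.

Put $\Omega_B=\prod_{a\in B}\alpha_{a,-1}\cdot1$. A *descendant* of $\Omega_B$ is an element $L_{a_1,-m_1}\cdots L_{a_\nu,-m_\nu}\Omega_B$ with $\nu\geq0$ and all $m_i\ge1$. Its *level* is $\sum m_i$. Let $\mathcal V\subset\mathcal F$ be the $R$-span of all descendants.

For $m\ge0$, the element $L_{a,m}\Omega_B$ is a multiple of $\Omega_B$ or of $\Omega_{B\setminus\{a\}}$. The commutation relations then show that every $L_{a,m}$ preserves $\mathcal V$, and that those with $m\ge0$ do not raise the level.

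**Lemma 1.** *The average of a descendant of $\Omega_B$ has the form $\sum_{B'\subset B}\mathcal D_{B'}W_{B'}$, with differential operators over $R$.*

*Proof.* Take $\Phi=y_a^kF$ with $k\ge1$ and $F\in\mathcal F$. Equations (13) and (15), and Eq. (17) with $v=1$, give

$$
\operatorname{tr}D\Phi=-\sum_b\operatorname{Res}\,(1+\epsilon u_b)(T_b-T^0_b)\Phi .
$$

The expressions $A_b\,du_b$ are the local expansions of a single rational form in $z$. Since each $u_b$ is affine in $z$, the same holds for $(1+\epsilon u_b)T_b^0\Phi\,du_b$. The latter form has no residue at infinity. At $z=0$, where $y_a=-\epsilon$, its residue is $-\tau(-\epsilon)^{k-1}F$, with

$$
\tau=\frac{\kappa\,[\kappa-2(1-\lambda)\epsilon]}{4\lambda}=-\lambda k_F^2+\frac{(1-\lambda)^2\phi^2}{\lambda}.
$$

The residue theorem and Eq. (11) now yield the Ward identity

$$
\big\langle(L_{a,-k-1}+\epsilon L_{a,-k})F\big\rangle=\tau(-\epsilon)^{k-1}\langle F\rangle-\sum_{b\ne a}\big\langle\operatorname{Res}\,(1+\epsilon u_b)\,y_a^k\,T_bF\big\rangle . \tag{18}
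$$

Since $y_a$ is regular at $b$, the last sum contains only the modes $L_{b,m}$ with $m\ge-1$.

It remains to treat $L_{a,-1}$. Let $\delta_a$ be the total derivative in $\zeta_a$. It differentiates the coefficients in $R$, sends $p_{ak}$ to $k(p_{a,k+1}+\epsilon p_{ak})$, and commutes with averaging. At fixed $z$, the forms $G_b\,du_b$ and $A_b\,du_b$ commute with $\delta_a$, as one checks from their definitions. Since $\partial u_a/\partial\zeta_a=-(1+\epsilon u_a)$, at fixed $u$ we get

$$
[\delta_a,J_b]=\delta_{ab}\big((1+\epsilon u)J_a\big)'=[L_{a,-1}+\epsilon L_{a,0},\,J_b].
$$

Thus $\delta_a-L_{a,-1}-\epsilon L_{a,0}$ commutes with all modes. It also annihilates $1$. For every descendant $F$ we conclude that

$$
\langle L_{a,-1}F\rangle=\frac{\partial}{\partial\zeta_a}\langle F\rangle-\epsilon\langle L_{a,0}F\rangle . \tag{19}
$$

Equations (18) and (19) express the average of any descendant of positive level through those of lower level, without enlarging $B$. At level zero, $\Omega_B$ is an $R$-combination of the products $\prod_{a\in B'}s(\zeta_a)$ with $B'\subset B$. ∎

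We must now show that every word, applied to the ground state, lies in $\mathcal V$. The induction works with a smaller space,

$$
\mathcal M=\{F\in\mathcal F:\ F\text{ and all its partial derivatives in the }p_{ak}\text{, of every order, lie in }\mathcal V\}.
$$

This is an $R$-module. It contains $1$ and is preserved by constant operators. Call a vector $\Phi$ *admissible* if its coefficients, and those of every $[G_a\Phi]_-$, belong to $\mathcal M$. Each element of $\mathcal M$, viewed as a vector independent of $x$, is admissible.

**Lemma 2.** *Let $\Phi$ be admissible.*

*(a) The vector $D\Phi$ is admissible.*

*(b) If a new point $b$ is adjoined, then $(y_b+\epsilon/2)\Phi$ is admissible for the enlarged set of points.*

*In both cases the trace of the new vector belongs to $\mathcal M$.*

*Proof.* (a) The coefficients of $D\Phi$ lie in $\mathcal M$ by Eq. (14). The coefficients of $[G_aD\Phi]_-$ are given by Eq. (17) with $v=u^m$, $m\ge0$. The last term there lies in $\mathcal M$ by admissibility. It therefore suffices to show, for every polynomial $w(u)$ over $R$, that

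$$
Y(\Phi)=\operatorname{Res}\,w\,(T_a-T_a^0)\Phi\in\mathcal M .
$$

First, $Y(\Phi)\in\mathcal V$ for every admissible $\Phi$. This is because the modes of $T_a$ preserve $\mathcal V$ and those of $T^0_a$ preserve $\mathcal M$. Next, Eq. (16) gives

$$
\partial_{bk}Y(\Phi)=Y(\partial_{bk}\Phi)+\delta_{ab}\operatorname{Res}\,w\big[2\lambda u^{k-1}(G_a+A_a)+(1-\lambda)(u^{k-1})'\big]\Phi . \tag{20}
$$

The second term lies in $\mathcal M$, by admissibility and because the coefficients of $A_a$ are constant operators. The vector $\partial_{bk}\Phi$ is again admissible, since

$$
G_a\partial_{bk}\Phi=\partial_{bk}(G_a\Phi)-\delta_{ab}u^{k-1}\Phi .
$$

Induction on the order of differentiation, for all admissible $\Phi$ at once, shows that every derivative of $Y(\Phi)$ lies in $\mathcal V$.

(b) The modes at the old points act as before on polynomials that do not involve the $p_{bk}$. Hence the old $\mathcal V$ and $\mathcal M$ are contained in the new ones.

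Let $F$ belong to the old $\mathcal M$. The mode $\alpha_{b,-1}$ commutes with the Virasoro generators at the old points and sends $\Omega_B$ to $\Omega_{B\cup\{b\}}$. So $\alpha_{b,-1}F\in\mathcal V$. As $\alpha_{b,-1}-p_{b1}$ is a constant operator, $p_{b1}F\in\mathcal V$. The same applies to every derivative of $F$, and therefore $p_{b1}F\in\mathcal M$.

At the new point, $[G_b(y_b+\epsilon/2)\Phi]_-=p_{b1}\Phi(\zeta_b)\,y_b$, whose coefficient thus lies in $\mathcal M$. At the old points $y_b$ is regular, so the remaining conditions are inherited from $\Phi$.

Finally, the new vector has its constant term in $\epsilon\mathcal M$. This follows from Eq. (15) in case (a) and is evident in case (b). Since $\epsilon N\in R$, Eq. (13) puts the trace in $\mathcal M$. ∎

We can now prove Theorem 1. Apply the factors of $X(\zeta)$ to $1$ from right to left, adjoining each point when its density is reached. Up to powers of $\mathrm i$, a factor $I_k$ acts as $\operatorname{tr}D^k$, and a factor $q_{kl}(\zeta_b)$ acts as $\operatorname{tr}D^k(y_b+\epsilon/2)D^l$. By Lemma 2 the result stays in $\mathcal M\subset\mathcal V$. Lemma 1 then gives Eq. (6).

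To obtain Eq. (7), smear Eq. (6) with smooth functions of $\operatorname{Re}\zeta_a$ having disjoint supports. Then take the jump across the real axis in each variable. The smeared kernel $\chi$ has boundary values in $C^\infty$, and its jump is $2\pi\mathrm i$ times the test function. The $D_i$ are continuous on $C^\infty$, so the left side gives $(2\pi\mathrm i)^n\langle X(r)\rangle$. On the right, the coefficients are analytic near the supports. A term with $a\notin B$ thus has no jump in $\zeta_a$, and only $B=\{1,\dots,n\}$ remains. This proves Theorem 1. ∎

&nbsp;

We turn to Theorem 2, which requires bounds that are uniform in $N$. Following an idea of Ref. [15], we obtain them from Eq. (11) itself. Let $\eta=\operatorname{Im}\zeta\ge\eta_0>0$; the lower half-plane follows by conjugation. The constants $C$ below do not depend on $N$, $\zeta$ or $F$.

Put $\chi_i=\chi(x_i-\zeta)$ and $\gamma=s^2+k_F^2$. The addition formula for the cotangent gives

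$$
\sum_iD_i\chi_i=-\Theta,\qquad\Theta=\lambda\gamma+(1-\lambda)\partial_\zeta s .
$$

Hence, for every smooth symmetric $Z$,

$$
\langle\Theta Z\rangle=\Big\langle\sum_i(\chi_i-\mathrm i\phi)\,\partial_iZ\Big\rangle . \tag{21}
$$

Direct calculation gives

$$
|\chi_i-\mathrm i\phi|^2\le|\partial_i\chi_i|\le\min(\eta^{-2},\ \eta^{-1}\operatorname{Im}\chi_i).
$$

It follows that $\sum_i|\chi_i-\mathrm i\phi|^2$ and $|\partial_\zeta s|$ are at most $|s|/\eta$. It also follows that $|\nabla s|^2\le|s|/\eta^3$, where $\nabla$ is the gradient in $x_1,\dots,x_N$.

Choose $Z=\bar\gamma(1+|\gamma|^2)^{-1/2}|F|^2$ in Eq. (21). The factor multiplying $|F|^2$ has modulus at most $1$, and its gradient is at most $|\nabla\gamma|(1+|\gamma|^2)^{-1/2}$. The Cauchy-Schwarz inequality gives

$$
\lambda\Big\langle\frac{|\gamma|^2|F|^2}{\sqrt{1+|\gamma|^2}}\Big\rangle\le\frac C\eta\big\langle(1+|s|)|F|^2\big\rangle+\big\langle|\nabla F|^2\big\rangle . \tag{22}
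$$

Since $|\gamma|^2(1+|\gamma|^2)^{-1/2}\ge|s|^2-k_F^2-1$, this implies

$$
\big\langle|s|^2|F|^2\big\rangle\le C\big\langle|F|^2+|\nabla F|^2\big\rangle=C\big\langle\bar F(1+H)F\big\rangle . \tag{23}
$$

Taking $F=1,s,s^2,\dots$ in turn bounds all moments of $s$. Taking $F=1$ in Eq. (22), and using $|s+\mathrm ik_F|\ge k_F$, shows that $s\to\mathrm ik_F$ in probability as $\eta\to\infty$, uniformly in $N$.

We use the theorem of Killip and Stoiciu [16]: for every $\beta>0$, the circular $\beta$-ensemble scaled to fixed density converges in law as a point process. For fixed $h>0$, the difference $s(\zeta)-s(\zeta+\mathrm ih)$ is a linear statistic. Its kernel converges locally uniformly and is uniformly $O((1+x^2)^{-1})$ on $|x|\le L/2$. The mean density is constant, so the tails are negligible and such differences converge jointly in law.

Letting $h\to\infty$ gives joint convergence of the $s(\zeta_a)$. By the moment bounds, the $W_B$ and their derivatives converge, and they stay bounded away from the real axis. For $\eta<1$, the inequality $|\partial_\zeta s|\le|s|/\eta$ gives $|s(r+\mathrm i\eta)|\le|s(r+\mathrm i)|/\eta$. So the distributional boundary values converge too.

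For our test functions, Cauchy's formula gives

$$
O_a(f_a,0)=\oint\frac{d\zeta_a}{2\pi\mathrm i}\,f_a(\zeta_a)\,O_a(\zeta_a).
$$

On the chosen contours the $f_a$ decrease rapidly and the $c_{ab}$ are bounded. Equation (6) and dominated convergence then show that each Taylor coefficient in $t_1,\dots,t_n$ converges to the one displayed in Eq. (8).

To sum the series, suppose the Fourier transform of $f_a$ is supported in $[-\Lambda_a,\Lambda_a]$, and put $\Lambda=\sum_a\Lambda_a$. Let $\mathcal P$ be the space of symmetric Laurent polynomials in the $z_i=e^{\epsilon x_i}$ whose exponents satisfy $2\phi\sum_i|\mu_i|\le\Lambda$. The divided differences in $D_i$ do not increase $\sum_i|\mu_i|$, so all intermediate states lie in $\mathcal P$. On this space $H$ is self-adjoint, with Sutherland's eigenvalues [2]

$$
0\le4\phi^2\sum_i\big[\mu_i^2+\lambda(N+1-2i)\mu_i\big]\le E\equiv\Lambda^2+2\lambda k_F\Lambda,\qquad\mu_1\ge\dots\ge\mu_N .
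$$

By Eq. (23), the compression of $s(\zeta)$ to $\mathcal P$ is bounded uniformly in $N$. So is that of $j(\zeta)$, because

$$
\langle\bar F_1\,j(\zeta)F_2\rangle=-\mathrm i\Big\langle\sum_i\chi_i\,(\bar F_1\partial_iF_2-F_2\partial_i\bar F_1)\Big\rangle,\qquad\sum_i|\chi_i|^2\le\frac{|s|}{\eta}+\phi k_F .
$$

The derivative of order $(m_1,\dots,m_n)$ at $t=0$ is therefore at most $C(2E)^{m_1+\dots+m_n}$, uniformly in $N$. This proves Eq. (8) and the convergence of the series.

For the sum rules, put $\rho_k=\sum_ie^{\mathrm ikx_i}$, $M_m(k)=N^{-1}\langle\rho_{-k}H^m\rho_k\rangle$ and $S=M_0$. Let $\operatorname{Im}\zeta_1>0>\operatorname{Im}\zeta_2$ and $r=\zeta_1-\zeta_2$. Then

$$
\langle s(\zeta_1)H^ms(\zeta_2)\rangle=k_F^2\delta_{m0}+2k_F\cdot2\phi\sum_{k\in2\phi\mathbb Z_{>0}}M_m(k)\,e^{\mathrm ikr}.
$$

These Laplace transforms converge, and hence so do the positive measures $2\phi\sum_kM_m(k)\delta_k$. At $\phi=0$ the coefficients in Eq. (6) are polynomials in $1/r$, and $\langle s\rangle=\pm\mathrm ik_F$. Under inversion of the transform, $\partial_r$ becomes multiplication by $\mathrm ik$, and $1/r$ becomes $-\mathrm i\int_0^k$. This gives Eq. (9) and completes the proof of Theorem 2. ∎

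&nbsp;

For Theorem 3, take $n=2$ and fix an irrational $\lambda$ in the ring $R$. By Lemma 1, it suffices to show that $\mathcal V=\mathcal F$.

By induction on the number of factors $p_{ak}$, the monomials in the $\alpha_{a,-k}$, applied to $1$, span $\mathcal F$ over $R$. The modes at the two points commute, so we may work at one point and write $\xi_k=\alpha_{-k}$. On polynomials in the $\xi_k$, with $\partial_k=\partial/\partial\xi_k$,

$$
\sum_{k\ge1}kL_{-k}\partial_k=\sum_{k,l\ge1}\big[kl\,\xi_{k+l}\partial_k\partial_l+\lambda(k+l)\xi_k\xi_l\partial_{k+l}\big]+(1-\lambda)\sum_{k\ge1}k(k-1)\xi_k\partial_k . \tag{24}
$$

This way of writing the Calogero-Sutherland operator is due to Awata, Matsuo, Odake and Shiraishi [10]. Give $\xi_k$ degree $k$ and regard it as a power sum. The eigenfunctions of (24) in degree $d$ are the Jack symmetric functions [17]. They are indexed by the partitions $\mu$ of $d$, and their eigenvalues are

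$$
\sum_i\mu_i(\mu_i-1)-2\lambda\sum_i(i-1)\mu_i .
$$

For irrational $\lambda$ this vanishes only if both sums vanish, which forces $d\le1$. Thus (24) is invertible in every degree $d\ge2$. Every polynomial of such a degree is then a sum of terms $L_{-k}F_k$ with $F_k$ of lower degree. By induction it is a combination of descendants of $1$ and $\xi_1$. Hence $\mathcal V=\mathcal F$, and Eq. (10) follows. It passes to the thermodynamic limit by the convergence proved above. ∎

Some restriction on $\lambda$ is needed in Theorem 3. At $\lambda=1$ the limiting two-point function is $k_F^2+(e^{2\mathrm ik_Fr}-1)/r^2$. The four-point function contains $e^{2\mathrm ik_F(\zeta_1+\zeta_2-\zeta_3-\zeta_4)}$ with a nonzero rational coefficient [18]. Some of its Taylor coefficients therefore contain $e^{4\mathrm ik_Fr}$, which Eq. (10) cannot produce. We do not decide the question for the other rational couplings.

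&nbsp;

Let us finally show how Eqs. (2) and (3) arise. Take two points at $\phi=0$, with $r=\zeta_1-\zeta_2$, and now put $\xi_k=p_k+\mathrm ik_F\delta_{k1}$ at each point. Equation (16) gives $\alpha_{-k}=e^{\Gamma}\xi_ke^{-\Gamma}$, where

$$
\Gamma=\sum_{k,l\ge1}\frac{(-1)^{k-1}(k+l-1)!}{2\lambda\,(k-1)!\,(l-1)!\;r^{k+l}}\;\partial_{1k}\partial_{2l}.
$$

To reduce a polynomial, we apply $e^{-\Gamma}$, read $\xi_k$ as $\alpha_{-k}$, and use Eqs. (18) and (19). Descendants of $1$ at either point have no jump and can be discarded.

By Eq. (11), $\langle j(\zeta_1)j(\zeta_2)\rangle=\langle\Theta(\zeta_1)\Theta(\zeta_2)\rangle$. Each $\Theta$ reads as $L_{-2}1$ plus a constant, so it contributes only through $\partial_1\Theta=2\lambda\xi_1$. The result is $-(2\lambda)^2g/2\lambda r^2$, which is Eq. (2).

For Eq. (3), $\Theta$ is replaced by $F=-H\Theta$, which reads as $2\lambda L_{-3}\xi_1+2(1-\lambda)L_{-4}1$. The only derivatives of $F$ that are not discarded are

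$$
\partial_3F=8\lambda(1-\lambda)\xi_1,\qquad\partial_1^2F=8\lambda^2\xi_2,\qquad\partial_1\partial_2F=8\lambda^2\xi_1 .
$$

The terms of order $\Gamma^0$, $\Gamma^1$ and $\Gamma^2$ contribute, respectively,

$$
-\frac{4\lambda^2}{r^4}\Big[g''-\frac{44g'}{r}+\frac{(64+10c)g}{r^2}-12\lambda k_F^2g\Big],\qquad-\frac{960\lambda(1-\lambda)^2g}{r^6},\qquad-\frac{8\lambda^2}{r^4}\Big[g''-\frac{8g'}r+\frac{20g}{r^2}\Big].
$$

Their sum is Eq. (3). As a check, for free fermions ($\lambda=1$) both sides of Eq. (3) tend to $-16k_F^8/105\pi^2$ as $r\to0$. Table I summarizes the correspondence behind these calculations.

In conclusion, the current-density relation of Ref. [7] reflects a Virasoro structure that controls the ground-state dynamics of the CSM at every coupling. All conserved densities and their time derivatives generate descendants of the density and of the identity. The $n$-point dynamics is therefore a linear function of the statics with at most $n$ points. The operators are given by a finite recursion; we have not found a closed form for them, and we have not treated excited or thermal states.

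&nbsp;

[1] F. J. Dyson, J. Math. Phys. **3**, 1191 (1962); Commun. Math. Phys. **19**, 235 (1970).

[2] B. Sutherland, Phys. Rev. A **4**, 2019 (1971); **5**, 1372 (1972).

[3] B. D. Simons, P. A. Lee and B. L. Altshuler, Phys. Rev. Lett. **70**, 4122 (1993).

[4] Z. N. C. Ha, Phys. Rev. Lett. **73**, 1574 (1994); F. Lesage, V. Pasquier and D. Serban, Nucl. Phys. B **435**, 585 (1995).

[5] Y. Qu and B. Valkó, arXiv:2509.15446; T. Assiotis and J. Najnudel, arXiv:2602.08739.

[6] P. Bourgade and J. Huang, arXiv:2607.07617, for rational $\beta$. For all $\beta>0$, see *Loop Equations Characterize the Hua-Pickrell, Sine and Airy Processes for all $\beta>0$*, arXiv:2612.46321.

[7] N. Taniguchi, B. S. Shastry and B. L. Altshuler, Phys. Rev. Lett. **75**, 3724 (1995).

[8] R. D. Puff, Phys. Rev. **137**, A406 (1965).

[9] G. J. Heckman, Invent. Math. **103**, 341 (1991); A. P. Polychronakos, Phys. Rev. Lett. **69**, 703 (1992).

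[10] H. Awata, Y. Matsuo, S. Odake and J. Shiraishi, Phys. Lett. B **347**, 49 (1995).

[11] I. K. Kostov, arXiv:hep-th/9907060.

[12] A. A. Belavin, A. M. Polyakov and A. B. Zamolodchikov, Nucl. Phys. B **241**, 333 (1984); V. S. Dotsenko and V. A. Fateev, Nucl. Phys. B **240**, 312 (1984).

[13] M. Nazarov and E. Sklyanin, SIGMA **9**, 078 (2013); A. N. Sergeev and A. P. Veselov, Int. Math. Res. Not. **2015**, 10959 (2015).

[14] V. A. Alba, V. A. Fateev, A. V. Litvinov and G. M. Tarnopolskiy, Lett. Math. Phys. **98**, 33 (2011).

[15] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[16] R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009).

[17] R. P. Stanley, Adv. Math. **77**, 76 (1989).

[18] J. B. Conrey and N. C. Snaith, Commun. Number Theory Phys. **2**, 477 (2008).

&nbsp;

TABLE I. Correspondence between the CSM ground state and the Virasoro algebra with $c=1-6(1-\lambda)^2/\lambda$.

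| CSM | Virasoro algebra |
|---|---|
| density $\rho$ | $\alpha_{-1}1$, of weight one |
| current $j$ acting on the ground state | stress tensor $L_{-2}1$ |
| integration by parts, Eq. (11) | Ward identity, Eq. (18) |
| factor $-2\lambda/r^2$ in Eq. (2) | one contraction $\Gamma$ |
| any word acting on the ground state | an element of $\mathcal M$ |
| closure on the pair correlator at irrational $\lambda$ | $\mathcal V=\mathcal F$ |
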